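\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

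\begin{document}

\begin{center}
{\bfseries\Large Two-sided error bounds in the central limit theorem\\ for Bajraktarevi\'c means}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Kolmogorov distance $\Delta_n$ between a centred, $\sqrt n$-scaled Bajraktarevi\'c mean of i.i.d.\ random variables and a normal law.
Suppose that the weight function is bounded near the centring point, or that the weight has a finite moment of order $3/2$.
Whenever $\Delta_n\to0$, we find the exact order of $\Delta_n+\Delta_{2n}+n^{-1/2}$ in terms of truncated moments and the generator.
The generator is only assumed to be continuous and strictly monotone, and variances may be infinite.
For an arbitrary weight function and $0<\alpha\leq1$, we show that any two of the following properties imply the third:
the rate $\Delta_n=O(n^{-\alpha/2})$; a local tail bound of order $1+\alpha/2$ on the weight;
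Ibragimov's conditions on the score, together with integrability of the weight and a one-point expansion of the generator.
An example shows that the rate alone implies neither of the other two properties.
\end{abstract}

\section{Introduction}\label{sec_intro}

Many classical means of an independent identically distributed (i.i.d.) sample are asymptotically normal.
De Carvalho \cite{Car} proved this for quasi arithmetic means, and Barczy and Burai \cite{BB} for the larger class of Bajraktarevi\'c means.
Our subject is the size of the error in the latter theorem, bounded from below as well as from above.

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $x\wedge y:=\min(x,y)$, and $\EE(X;A):=\EE(X\one_A)$.
The arrows $\stoch$ and $\distr$ stand for convergence in probability and in distribution.
The relation $x_n\asymp y_n$ means that $cy_n\leq x_n\leq Cy_n$ for large $n$.
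Positive constants $c,C$ may change from line to line.
They, and the constants in $O$-terms, may depend on the mean, its centring and scaling, and the underlying law, but not on $n$ or on running variables.

\begin{Def}[Bajraktarevi\'c mean]
Take an interval $I\subset\RR$, a continuous and strictly monotone generator $f:I\to\RR$, and a Borel weight function $p:I\to(0,\infty)$.
The associated Bajraktarevi\'c mean is
\[
 B_n^{f,p}(x_1,\ldots,x_n):=f^{-1}\left(\frac{\sum_{i=1}^np(x_i)f(x_i)}{\sum_{i=1}^np(x_i)}\right),\qquad x_1,\ldots,x_n\in I.
\]
\end{Def}

Since $f$ and $-f$ give the same mean, we take $f$ increasing.
Throughout, $(\xi_n)_{n\in\NN}$ are i.i.d.\ with values in $I$, and $B_n:=B_n^{f,p}(\xi_1,\ldots,\xi_n)$.
Given $b\in I$, we call
\[
 W:=p(\xi_1)\qquad\text{and}\qquad Y:=p(\xi_1)\big(f(\xi_1)-f(b)\big)
\]
the weight and the score. In this notation \cite[Theorem 2.1]{BB} reads as follows.

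\begin{Thm}[Barczy and Burai]\label{Thm_BB}
Assume that $f(I)$ is closed, $\EE(W^2)<\infty$, $\EE(Y^2)<\infty$, $\EE(Y)=0$, and that $f'(b)$ exists and is non-zero.
Then $B_n\to b$ almost surely, and $\sqrt n(B_n-b)\distr\cN(0,\sigma^2)$ with $\sigma^2=\EE(Y^2)/(f'(b)\EE(W))^2$.
\end{Thm}

Barczy and P\'ales \cite{BP} removed the closedness assumption.
They also extended the theorem to deviation means, and added a law of the iterated logarithm and a large deviation theorem.
Edgeworth expansions in the quasi arithmetic case are discussed by de Carvalho \cite{Car2}.
Upper bounds of Berry--Esseen type are due to Novak \cite{Nov1,Nov2} for ratios of sums,
to Pinelis and Molzon \cite{PM} for smooth functions of sample means, and to Bentkus et al.\ \cite{BBG} for M-estimators.
For smooth $f$, we claim no novelty for the fact that moment conditions, such as order $3$ for $Y$ and order $3/2$ for $W$, suffice for the rate $n^{-1/2}$.

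Converse results are classical for the arithmetic mean.
Ibragimov \cite{Ibr} characterized the rates $O(n^{-\alpha/2})$, $0<\alpha\leq1$, and two-sided bounds are developed in Hall's monograph \cite{Hal}.
Hall and Wang \cite{HW} obtained such bounds for Student's statistic.
From \cite{Hal,HW} we borrow the quantity $\delta_n$ below, and the method of isolating a leading term which is linear in the underlying law.

For Bajraktarevi\'c means the error has three sources, namely the score, the weight and the generator, and they can cancel one another.
A non-smooth generator can reduce the error to $O(n^{-1/2})$ at infinitely many sample sizes, even when the score has heavy tails (Remark \ref{Rem_two}).
We show that it cannot hide the score term $\delta_n$ at the sizes $n$ and $2n$ simultaneously.
This gives a two-sided bound, up to $n^{-1/2}$ and a weight term, with no smoothness assumption (Theorem \ref{Thm_main}).
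Necessary and sufficient conditions for polynomial rates follow under a local condition on the weight (Theorem \ref{Thm_rates}).
Heavy tails of the weight and of the score can also cancel, and this shows that the local condition is sharp (Theorem \ref{Thm_example}).
We do not treat rates faster than $n^{-1/2}$, the strong law, or the Cauchy quotient means of \cite{BB}.

The results are stated in Section \ref{sec_results} and proved in Section \ref{sec_proofs}.
Appendix \ref{app} lists the classical facts that we use.

\section{Results}\label{sec_results}

Fix an interior point $b$ of $I$ and a number $\sigma>0$, both arbitrary, and put
\[
 \Delta_n:=\sup_{x\in\RR}\big|\PP\big(\sqrt n(B_n-b)\leq\sigma x\big)-\Phi(x)\big|.
\]
Consider the condition
\begin{itemize}
\item[(N)] $\EE(W)<\infty$, $\EE(Y)=0$, $\PP(Y\ne0)>0$, and $\ell(x):=\EE(Y^2\wedge x^2)$ is slowly varying at infinity.
\end{itemize}
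Under (N) and for large $n$, let $a_n>0$ be the solution of $n\ell(a_n)=a_n^2$, and put
\[
 u:=\frac{Y}{a_n},\qquad V:=\frac{W}{\EE(W)},\qquad w:=\frac Vn.
\]
The contributions of the score and of the weight are measured by
\begin{align*}
 \delta_n&:=n\EE(u^4\wedge1)+n|\EE(u;|u|\leq1)|+n|\EE(u^3;|u|\leq1)|,\\
 \eps_n&:=n\EE(w\wedge w^2),\qquad \rho_n:=\eps_n+n^{-1/2}.
\end{align*}
For $t\in I$ let $D_t:=W(f(\xi_1)-f(t))$ and $r(t):=-\EE(D_t)=(f(t)-f(b))\EE(W)$.
The contribution of the generator is measured by
\[
 \omega_n:=\sup_{t\in I}\left|\Phi(z_n(t))-\Phi\left(\frac{\sqrt n(t-b)}{\sigma}\right)\right|,
 \qquad z_n(t):=\frac{\sqrt n\,r(t)}{\sqrt{\EE(D_t^2\wedge a_n^2)}}.
\]
All these quantities involve only the law of a single observation.
For $0<\alpha\leq1$ we also need the local condition
\begin{itemize}
\item[(W$_\alpha$)] $\PP(W>x,\ |\xi_1-b|\leq\eta)=O(x^{-1-\alpha/2})$ as $x\to\infty$, for some $\eta>0$.
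\end{itemize}
It holds for all such $\alpha$ if $p$ is bounded near $b$ (for instance, if $p$ is continuous), and also if $\EE(W^{3/2})<\infty$.

Our main result is the following.

\begin{Thm}\label{Thm_main}
\begin{itemize}
\item[(i)] If $\EE(W;|\xi_1-b|\leq\eta)<\infty$ for some $\eta>0$, and $\Delta_n\to0$, then {\rm(N)} holds.
\item[(ii)] If {\rm(N)} holds, then
\begin{equation}\label{main}
 \Delta_n+\Delta_{2n}+\rho_n\asymp\delta_n+\omega_n+\rho_n.
\end{equation}
\item[(iii)] If {\rm(W$_1$)} holds and $\Delta_n\to0$, then $\Delta_n+\Delta_{2n}+n^{-1/2}\asymp\delta_n+\omega_n+n^{-1/2}$.
\end{itemize}
\end{Thm}

Part (iii) covers every case of Theorem \ref{Thm_BB} with non-degenerate $\xi_1$.
For a continuous weight function, it covers every case in which $\sqrt n(B_n-b)$ has a centred non-degenerate normal limit.

\begin{Rem}\label{Rem_two}
The term $\Delta_{2n}$ cannot be omitted from \eqref{main}.
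Take $p\equiv1$, $b=0$ and $\sigma=1$.
Let $Y$ be symmetric, with a positive density, finite variance and $\sqrt n\delta_n\to\infty$.
Let $H_n$ be the distribution function of the average of $n$ independent copies of $Y$.
For $n$ in a sparse sequence, prescribe
\[
 f(x/\sqrt n):=H_n^{-1}(\Phi(x)),\qquad n^{-1/2}\leq x\leq\Phi^{-1}(1-n^{-1/2}).
\]
The arguments and, by Chebyshev's inequality, the values of these pieces are positive and tend to $0$ uniformly.
So if the sequence is sparse enough, the pieces extend to an odd increasing homeomorphism $f$ of $\RR$.
With $\xi_1:=f^{-1}(Y)$ we get $\Delta_n+\rho_n=O(n^{-1/2})=o(\delta_n)$ along this sequence.
\proofend
\end{Rem}

\begin{Rem}
Part (ii) extends to the deviation means of \cite{BP}.
Let $D$ be a deviation which is Borel in its first variable, and let $B_n$ solve $\sum_{i=1}^nD(\xi_i,B_n)=0$.
Assume that $D_t:=D(\xi_1,t)$ is integrable for all $t\in I$, and that $Y:=D_b$ satisfies the requirements on $Y$ in (N).
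Put $r(t):=-\EE(D_t)$, $V_t:=(Y-D_t)/r(t)$ for $t\ne b$, and $\eps_n:=\sup_{t\ne b}\EE(V_t\wedge(V_t^2/n))$.
If $\eps_n\to0$, then \eqref{main} holds with the same proof.
Indeed, $r$ is continuous and strictly increasing, and the proof treats one $t$ at a time.
Of $w=V_t/n$ it uses only that $w\geq0$, $n\EE(w)=1$ and $n\EE(w\wedge w^2)\leq\eps_n$.
\proofend
\end{Rem}

We turn to polynomial rates. Ibragimov's conditions on the score are
\begin{itemize}
\item[(T$_\alpha$)] $\PP(Y\ne0)>0$, $\EE(Y)=0$, $\PP(|Y|>x)=O(x^{-2-\alpha})$ and, if $\alpha=1$, also $\EE(Y^3;|Y|\leq x)=O(1)$ as $x\to\infty$.
\end{itemize}
Put $\nu:=\sqrt{\EE(Y^2)}$ and $\kappa(x):=\EE(YV;V\leq x)$.
Let $\iota:=1$ if $\alpha=1$, and $\iota:=0$ if $\alpha<1$.

\begin{Thm}\label{Thm_rates}
Let $0<\alpha\leq1$. Any two of the conditions {\rm(W$_\alpha$)}, {\rm(R$_\alpha$)} and {\rm(S$_\alpha$)} imply the third, where
\begin{itemize}
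\item[{\rm(R$_\alpha$)}] $\Delta_n=O(n^{-\alpha/2})$;
\item[{\rm(S$_\alpha$)}] $\EE(W)<\infty$, {\rm(T$_\alpha$)} holds, and
\begin{equation}\label{gen}
 \big(f(b+\sigma\tau)-f(b)\big)\EE(W)=\nu\tau-\iota\,\tau^2\kappa(\tau^{-2})+O(|\tau|^{1+\alpha})\qquad\text{as }\tau\to0.
\end{equation}
\end{itemize}
\end{Thm}

\begin{Cor}\label{Cor_rates}
Let $0<\alpha\leq1$, and suppose that $p$ is bounded near $b$ or $\EE(W^2)<\infty$.
Then $\Delta_n=O(n^{-\alpha/2})$ if and only if {\rm(T$_\alpha$)} holds and
\[
 f(t)=f(b)+\frac{\nu}{\sigma\EE(W)}(t-b)+O(|t-b|^{1+\alpha})\qquad\text{as }t\to b.
\]
\end{Cor}

For example, take the Gini mean with parameters $q_1>q_2$, that is, $f(x)=x^{q_1-q_2}$ and $p(x)=x^{q_2}$ on $(0,\infty)$.
It has the rate $O(n^{-\alpha/2})$ with a suitable $\sigma$ exactly when $\xi_1^{q_1}-b^{q_1-q_2}\xi_1^{q_2}$ satisfies (T$_\alpha$).

Our last result shows that (R$_\alpha$) alone implies neither (W$_\alpha$) nor (S$_\alpha$).

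\begin{Thm}\label{Thm_example}
Let $0<\alpha\leq1$ and $\alpha/3\leq\theta<\alpha/2$.
Take $I=\RR$, $f(x)=x$, $b=0$ and $\sigma=1$.
There exist a Borel weight function $p$ and a law of $\xi_1$ such that $\Delta_n=O(n^{-\alpha/2})$, although
\[
 \PP(W>x)\asymp x^{-1-\theta}\qquad\text{and}\qquad\PP(|Y|>x)\asymp x^{-2-2\theta}\qquad\text{as }x\to\infty.
\]
\end{Thm}

Thus, in the implication from (R$_\alpha$) and (W$_\alpha$) to (S$_\alpha$), the exponent $1+\alpha/2$ cannot be lowered.
Since $\delta_n\asymp n^{-\theta}$ in this example, $\eps_n$ cannot be omitted from \eqref{main} either.
For $\alpha=1$ and $\theta=1/3$, the Berry--Esseen rate holds although $\EE(|Y|^{8/3})=\EE(W^{4/3})=\infty$.
We do not characterize the laws for which such a cancellation occurs.

\section{Proofs}\label{sec_proofs}

Let $(Y_i,W_i)$ be the copy of $(Y,W)$ built from $\xi_i$, and put $S_n:=\sum_{i=1}^nY_i$ and $T_n:=\sum_{i=1}^nW_i$.
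Since $f$ is strictly increasing, for every $\eta>0$ there is a constant $C$ such that
\begin{equation}\label{dom}
 W\leq W\one_{\{|\xi_1-b|\leq\eta\}}+C|Y|.
\end{equation}

\noindent{\bf Proof of part (i) of Theorem \ref{Thm_main}.}
By assumption, $N_n:=\sqrt n(B_n-b)/\sigma\distr N$, where $N$ is standard normal.
Hence $R_n:=S_n/T_n=f(B_n)-f(b)\stoch0$.

Step 1. We show that $T_n/m_n\stoch1$ for some constants $m_n$.
After enlarging the probability space, we may assume that the pairs $(\xi_i,\zeta_i)$ are i.i.d., that $\zeta_i$ is uniform on $(0,1)$,
and that $|Y_i|$ is a non-decreasing function of $\zeta_i$.
Let $R_n^*$ be the ratio $R_n$ computed without the observation having the largest $\zeta_i$.
By symmetry and the Cauchy--Schwarz inequality, for $x>0$,
\[
 \PP(|R_n^*|>x)=n\EE\Big(1-\max_{i<n}\zeta_i;\ |R_{n-1}|>x\Big)\leq\sqrt{2\PP(|R_{n-1}|>x)}\to0.
\]
Therefore $\max_{i\leq n}|Y_i|/T_n\leq|R_n|+|R_n^*|\stoch0$.
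The first term on the right of \eqref{dom} is integrable, so the maximum of its first $n$ copies is $o(n)$ almost surely.
Also $\liminf T_n/n>0$ almost surely.
Thus $\max_{i\leq n}W_i/T_n\stoch0$, and Theorem \ref{Thm_facts}(b) applies.

Step 2. Let $g(\tau):=f(b+\sigma\tau)-f(b)$, extended by $\pm\infty$ outside its domain. Put
\[
 A_n:=m_n\max\big(g(n^{-1/2}),-g(-n^{-1/2})\big),\qquad G_n(x):=m_ng(x/\sqrt n)/A_n.
\]
Every subsequence has a further subsequence along which $G_n$ converges pointwise to a non-decreasing function $G:\RR\to[-\infty,\infty]$.
We work along such a subsequence.
Note that $G(0)=0$ and $\max(G(1),-G(-1))=1$.
For $k\in\NN$, Step 1 gives $T_{kn}/m_n\stoch k$, whence
\begin{equation}\label{lim}
 \frac{S_{kn}}{A_n}=\frac{T_{kn}}{m_n}\,G_n\Big(\frac{N_{kn}}{\sqrt k}\Big)\distr kG\Big(\frac N{\sqrt k}\Big)\qquad\text{in }[-\infty,\infty].
\end{equation}
Let $q:=\PP(|G(N)|<\infty)>0$, and suppose that $q<1$.
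By \eqref{lim} with $k=1$, the concentration function satisfies $\limsup\cQ(S_n/A_n;L)\leq\max(q,1-q)$ for every $L>0$.
Since $|G|\leq1$ on $[-1,1]$, Theorem \ref{Thm_facts}(c) with $L=4k$ gives
\[
 \PP(|N|\leq\sqrt k)\leq\liminf\PP(|S_{kn}/A_n|<2k)\leq C\big(k(q\wedge(1-q))\big)^{-1/2}.
\]
This fails for large $k$. So $X:=G(N)$ is finite almost surely.

Step 3. By \eqref{lim}, the sum of $k$ independent copies of $X$ has the law of $kG(N/\sqrt k)$.
Comparing the sums of $k$ and $k+1$ copies, we obtain $\PP(|X|>2k+1)\leq2\PP(|N|>\sqrt k)$.
Hence $X$ has a finite mean $m$ and a finite standard deviation $v$, and
\[
 \EE\big(G(N/\sqrt k)\big)=m,\qquad\EE\big((G(N/\sqrt k)-m)^2\big)=v^2/k,\qquad k\in\NN.
\]
Thus each of the functions
\[
 G(x)+G(-x)-2m\qquad\text{and}\qquad(G(x)-m)^2+(G(-x)-m)^2-2v^2x^2
\]
has zero integral against $\ee^{-kx^2/2}$ on $(0,\infty)$, for all $k\in\NN$.
By the Weierstrass approximation theorem in the variable $\ee^{-x^2/2}$, both vanish almost everywhere.
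Monotonicity now gives $G(x)=m+vx$ for all $x$, and the normalization of $G$ gives $m=0$ and $v=1$.

Consequently $S_n/A_n\distr\cN(0,1)$ along the whole sequence.
Theorem \ref{Thm_facts}(a) and \eqref{dom} yield (N).
\proofend

From now on we assume (N), and $n$ is large. Put
\[
 d_1:=n\EE(u;|u|\leq1),\qquad d_3:=n\EE(u^3;|u|\leq1),\qquad d_4:=n\EE(u^4\wedge1),
\]
and $\gamma_n:=\delta_n+\rho_n$, $h_n:=\gamma_n^{-1/100}$.
Theorem \ref{Thm_facts}(a) and dominated convergence show that $\gamma_n\to0$. For $t\in I$ write
\[
 y:=\frac{nr(t)}{a_n},\qquad\lambda:=\sqrt{n\EE((u-yw)^2\wedge1)},\qquad z:=z_n(t).
\]
Then $D_t/a_n=u-yw$ and $z=y/\lambda$.
Since $h_n\leq n^{1/200}$, we have $h_na_n/n\to0$.
So each $y\in[-h_n,h_n]$ corresponds to a point $t\in I$, and these points tend to $b$ uniformly.
Recall that $n\EE(u^2\wedge1)=1$.
Subadditivity of $|x|\wedge1$ and Minkowski's inequality therefore give
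\begin{equation}\label{lambda}
 |\lambda-1|\leq(1+|y|)\sqrt{\eps_n},\qquad t\in I.
\end{equation}
In particular, $\lambda\to1$ uniformly for $|y|\leq h_n$, and $|z|\geq h_n/2$ for $|y|\geq h_n$.

For a $C^4$ function $F:\RR\to\mathbb C$ with $\|F\|:=\max_{0\leq j\leq4}\sup|F^{(j)}|<\infty$, define
\[
 \widetilde F(x):=F(x)-F(0)-F'(0)x-\tfrac12F''(0)(x^2\wedge1),\qquad\Lambda_yF:=n\EE\big(\widetilde F(u-yw)\big).
\]

\begin{Lem}\label{Lem_Lambda}
We have
\begin{gather}
 \Lambda_0F=F'(0)d_1+\tfrac16F'''(0)d_3+O(\|F\|d_4),\label{L0}\\
 |\Lambda_yF-\Lambda_0F|\leq C\|F\|(1+|y|)^3\big(\eps_n+\sqrt{\delta_n\eps_n}\big).\label{Ly}
\end{gather}
\end{Lem}

\noindent{\bf Proof.}
Taylor's formula gives
\[
 \widetilde F(x)=\tfrac16F'''(0)x^3\one_{\{|x|\leq1\}}-F'(0)x\one_{\{|x|>1\}}+O(\|F\|(x^4\wedge1)).
\]
Since $\EE(u)=0$, \eqref{L0} follows.
Next, $\widetilde F$ is Lipschitz, and $|\widetilde F'(x)|\leq C\|F\|(x^2\wedge1)$ for $x\ne\pm1$. Hence
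\begin{equation}\label{point}
 |\widetilde F(u-yw)-\widetilde F(u)|\leq C\|F\|(1+|y|)^3\big(w(u^2\wedge1)+(w\wedge w^2)\big).
\end{equation}
Finally, $n\EE(w(u^2\wedge1))\leq\eps_n+\sqrt{d_4\eps_n}$, by splitting at $w=1$ and using the Cauchy--Schwarz inequality.
\proofend

\begin{Lem}\label{Lem_exp}
Let $k\in\{1,2\}$ and $F_k(x):=\Phi\big((ky-x)/(\sqrt k\lambda)\big)$. Uniformly for $|y|\leq h_n$,
\begin{equation}\label{exp}
 \PP(B_{kn}\leq t)=\Phi(\sqrt kz)+k\Lambda_yF_k+O(\gamma_n^{3/2}+n^{-1/2}).
\end{equation}
Moreover,
\begin{equation}\label{unif}
 \sup_{t\in I}|\PP(B_{kn}\leq t)-\Phi(\sqrt kz)|\leq C\gamma_n.
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
Step 1. Let $|y|\leq h_n$.
The probability in \eqref{exp} is the value at $0$ of the distribution function of a sum of $kn$ independent copies of $u-yw$.
Put $\chi(s):=\EE(\ee^{\ii s(u-yw)})$ and $\psi(s):=\Lambda_y(\ee^{\ii s\,\cdot})$.
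Since $n\EE(u-yw)=-y$, we have
\[
 n(\chi(s)-1)=-\ii sy-\tfrac12\lambda^2s^2+\psi(s).
\]
Let $\Psi(v):=\Phi((v+ky)/(\sqrt k\lambda))$ and $H(v):=\Psi(v)+k\Lambda_y(\Psi(v-\cdot))$.
Then $H$ has bounded variation, $H(-\infty)=0$ and $H(\infty)=1$, and $|H'|\leq C$ by Lemma \ref{Lem_Lambda}.
Its Fourier--Stieltjes transform is
\[
 \widehat H(s)=\ee^{-\ii ksy-k\lambda^2s^2/2}(1+k\psi(s)),
\]
and $H(0)$ is the main term in \eqref{exp}.
By Theorem \ref{Thm_facts}(d), it suffices to show that, for some $c>0$,
\begin{equation}\label{int}
 \int_{|s|\leq c\sqrt n}\big|\chi(s)^{kn}-\widehat H(s)\big|\,\frac{\dd s}{|s|}=O(\gamma_n^{3/2}).
\end{equation}

Step 2. Lemma \ref{Lem_Lambda} gives $|\psi(s)|\leq C(1+s^4)\gamma_n^{0.97}$ for all $s$.
For $|s|\leq1$ we also have
\[
 |\psi(s)|\leq C|s|\,n\EE\big((u-yw)^2\wedge|u-yw|\big)\leq C|s|\big(n\EE(u^2\wedge|u|)+|y|\big)\leq Ch_n|s|,
\]
by Theorem \ref{Thm_facts}(a).
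Thus, on $|s|\leq h_n^4$, we have $\psi\to0$ uniformly and $n|\chi(s)-1|\leq Ch_n(|s|+s^2)$.
As $1/n\leq\gamma_n^2$, it follows that $n|\chi(s)-1|^2\leq C\gamma_n^{1.98}(s^2+s^4)$, which also tends to $0$ uniformly there.
Expanding the logarithm and the exponential, we get
\[
 |\chi(s)^{kn}-\widehat H(s)|\leq C\ee^{-s^2/8}\big(|\psi(s)|^2+\gamma_n^{1.98}(s^2+s^4)\big),\qquad|s|\leq h_n^4.
\]
Use the second bound on $\psi$ for $|s|\leq\gamma_n$, and the first one elsewhere.
This shows that the range $|s|\leq h_n^4$ contributes $O(\gamma_n^{3/2})$ to \eqref{int}.

Step 3. Let $h_n^4\leq|s|\leq c\sqrt n$, with $c$ small, and let $(u^\circ,w^\circ)$ be the symmetrization of $(u,w)$.
The inequality $1-\cos(x+x')\leq2(1-\cos x)+2(1-\cos x')$ gives
\[
 n(1-|\chi(s)|^2)\geq\tfrac12n\EE(1-\cos(su^\circ))-n\EE(1-\cos(syw^\circ)).
\]
The last term is at most $2|s|h_n$ in absolute value.
Since $a_n\geq\sqrt{n\ell(1)}$, the ratio $|s|/a_n$ is small.
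So Theorem \ref{Thm_facts}(a) and Potter's bound for slowly varying functions yield
\[
 n\EE(1-\cos(su^\circ))\geq\frac{s^2\ell(a_n/|s|)}{2\ell(a_n)}\geq\frac{|s|^{3/2}}4.
\]
As $|s|^{1/2}\geq h_n^2$, we obtain $n(1-|\chi(s)|^2)\geq2|s|$, and so $|\chi(s)|^{kn}\leq\ee^{-|s|}$.
Also $|\widehat H(s)|\leq C(1+s^4)\ee^{-s^2/8}$.
This proves \eqref{int}, and hence \eqref{exp}.

Step 4. We claim that $|\Lambda_yF_k|\leq C\gamma_n$ for $|y|\leq h_n$.
For $|y|\leq2$ this follows from Lemma \ref{Lem_Lambda}.
Let $y>2$; the case $y<-2$ is symmetric.
On $(-\infty,1]$ the first three derivatives of $F_k$ are $O(y^{-3})$.
If $|u|\leq1$, then $[u-yw,u]\subset(-\infty,1]$, so \eqref{point} holds for $F_k$ with $\|F\|(1+|y|)^3$ replaced by a constant.
If $|u|>1$, then $y|F_k'(0)|\leq C$ gives
\[
 |\widetilde F_k(u-yw)-\widetilde F_k(u)|\leq C(1+w)\leq C\big((u^4\wedge1)+(w\wedge w^2)\big).
\]
Together with \eqref{L0}, this proves the claim, and hence the bound \eqref{unif} for $|y|\leq h_n$.
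For $|y|\geq h_n$, use the monotonicity of $\PP(B_{kn}\leq t)$ in $t$, the bound $|z|\geq h_n/2$, and $\Phi(-h_n/2)=O(\gamma_n)$.
\proofend

\noindent{\bf Proof of parts (ii) and (iii) of Theorem \ref{Thm_main}.}
Let $\Theta(q):=\Phi(\sqrt2\,\Phi^{-1}(q))$ for $q\in[0,1]$.
Then $\Theta'(\Phi(x))=\sqrt2\,\ee^{-x^2/2}\leq\sqrt2$.
Points $t=b+\sigma x/\sqrt n$ outside $I$ contribute at most $\Phi(-c\sqrt n)$ to $\Delta_n$. So \eqref{unif} gives
\[
 |\Delta_n-\omega_n|\leq C\gamma_n,\qquad\Delta_{2n}\leq\sqrt2\,\omega_n+C\gamma_n.
\]
It therefore remains to prove that $\delta_n\leq C(\Delta_n+\Delta_{2n}+\rho_n)$.
Suppose instead that $\Delta_n+\Delta_{2n}+\rho_n=o(\delta_n)$ along a subsequence, and work along it.

Fix $y\in\{-1,0,1\}$, and let $t=t_n$ be the corresponding point.
Put $F_k^0(x):=\Phi((ky-x)/\sqrt k)$.
By \eqref{lambda}, $z\to y$ and $\|F_k-F_k^0\|\to0$.
Lemmas \ref{Lem_Lambda} and \ref{Lem_exp} give
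\begin{equation}\label{two}
 \PP(B_{kn}\leq t)=\Phi(\sqrt kz)+k\Lambda_0F_k^0+o(\delta_n),\qquad k=1,2,
\end{equation}
where $\Lambda_0F_k^0=O(\delta_n)$. On the other hand,
\[
 \big|\PP(B_{2n}\leq t)-\Theta(\PP(B_n\leq t))\big|\leq\Delta_{2n}+\sqrt2\,\Delta_n=o(\delta_n).
\]
Insert \eqref{two} and linearize $\Theta$ at $\Phi(z)$.
The term $\Phi(\sqrt2z)$, which carries the generator, cancels. What remains is
\[
 \Lambda_0\big(2F_2^0-\sqrt2\,\ee^{-y^2/2}F_1^0\big)=o(\delta_n).
\]
Differentiation shows that the function in brackets is a constant minus $\pi^{-1/2}\ee^{-y^2}J_y$, where
\[
 J_y(x):=\int_0^x\ee^{yv}\big(\ee^{-v^2/4}-\ee^{-v^2/2}\big)\,\dd v.
\]
Since $\Lambda_0$ vanishes on constants and $\widetilde J_y=J_y$, we get $\Lambda_0J_y=n\EE(J_y(u))=o(\delta_n)$. Now
\[
 J_1(x)-J_{-1}(x)=\int_0^{|x|}2\sinh(v)\big(\ee^{-v^2/4}-\ee^{-v^2/2}\big)\,\dd v\geq c(x^4\wedge1),
\]
so $d_4=o(\delta_n)$.
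Next, $J_0'(0)=0$ and $J_0'''(0)=1/2$, so \eqref{L0} gives $d_3=o(\delta_n)$.
Finally, for $y=0$ we have $t=b$, $z=0$ and $|\PP(B_n\leq b)-1/2|\leq\Delta_n$.
Thus \eqref{two} gives $\Lambda_0(\Phi(-\,\cdot))=o(\delta_n)$, and \eqref{L0} gives $d_1=o(\delta_n)$.
This contradicts $\delta_n=|d_1|+|d_3|+d_4$, and (ii) is proved.

Under (N) we have $\EE(|Y|^{3/2})<\infty$. So, by \eqref{dom} and integration by parts,
\begin{equation}\label{Wtail}
 \text{(N) and (W$_\alpha$) imply}\quad\PP(W>x)=O(x^{-1-\alpha/2})\quad\text{and}\quad\rho_n=O(n^{-\alpha/2}).
\end{equation}
Part (iii) follows from (i), (ii) and \eqref{Wtail} with $\alpha=1$.
\proofend

When $\nu<\infty$, we use the further notation
\[
 \beta:=\frac{\nu\sqrt n}{a_n},\qquad\bar u:=\frac u\beta=\frac Y{\nu\sqrt n},\qquad
 \bar y:=\frac y\beta=\frac{\sqrt n\,r(t)}\nu,\qquad c_n:=\frac{\kappa(n)}{\nu\sqrt n}=n\EE(\bar uw;w\leq1),
\]
and
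\[
 K_n(x):=n\EE\big(\Phi(x+xw-\bar u)-\Phi(x)\big)-\tfrac12x\phi(x).
\]

\begin{Lem}\label{Lem_fin}
Let $0<\alpha\leq1$. We have $\delta_n=O(n^{-\alpha/2})$ if and only if {\rm(T$_\alpha$)} holds.
In this case $\beta=1+O(n^{-\alpha/2})$ and, uniformly for $|y|\leq h_n$,
\begin{gather}
 \lambda^2=1-2y\beta c_n+O\big((1+y^2)(\eps_n+n^{-\alpha/2})\big),\label{lambda2}\\
 \PP(B_n\leq t)=\Phi(\bar y)+K_n(\bar y)+O\big((\lambda-\beta)^2+\gamma_n^{3/2}+n^{-1/2}\big).\label{exp2}
\end{gather}
\end{Lem}

\noindent{\bf Proof.}
Let $\delta_n=O(n^{-\alpha/2})$. Then $\PP(|Y|>a_n)=O(n^{-1-\alpha/2})$.
Since $a_n=n^{1/2+o(1)}$, this implies $\nu<\infty$, so $a_n\sim\nu\sqrt n$, and the tail bound in (T$_\alpha$) follows.
For $\alpha=1$, the bound on $d_3$ says that $\EE(Y^3;|Y|\leq a_n)=O(1)$, and the tail bound extends this to all truncation levels.
The converse follows by integration by parts, which also gives $n\EE(u^2;|u|>1/2)=O(n^{-\alpha/2})$.
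Hence $\beta^2=n\EE(u^2)=1+O(n^{-\alpha/2})$.

Writing $x^2\wedge1=x^2-(x^2-1)_+$, we see that
\[
 \big|((u-v)^2\wedge1)-(u^2\wedge1)+2uv\big|\leq5v^2+5u^2\one_{\{|u|>1/2\}},\qquad v\in\RR.
\]
Apply this with $v=yw$ on $\{w\leq1\}$, and use $n\PP(w>1)\leq\eps_n$ on the complement. This gives \eqref{lambda2}.

Let $F(x):=\Phi((y-x)/\beta)$. Then $\|F_1-F\|\leq C|\lambda-\beta|$, so Lemma \ref{Lem_Lambda} gives
\[
 |\Lambda_yF_1-\Lambda_yF|\leq C|\lambda-\beta|\gamma_n^{0.97}\leq C\big((\lambda-\beta)^2+\gamma_n^{3/2}\big).
\]
By the definition of $\Lambda_y$ and by Taylor's formula in $\lambda^2$, respectively,
\begin{align*}
 \Lambda_yF&=K_n(\bar y)+\tfrac12\bar y\phi(\bar y)(\lambda^2/\beta^2-1),\\
 \Phi(z)&=\Phi(\bar y)-\tfrac12\bar y\phi(\bar y)(\lambda^2/\beta^2-1)+O((\lambda-\beta)^2).
\end{align*}
Now \eqref{exp2} follows from \eqref{exp}.
\proofend

\noindent{\bf Proof of Theorem \ref{Thm_rates}.}
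Any two of the three conditions imply (N), either directly or by Theorem \ref{Thm_main}(i).

Step 1. We show that (R$_\alpha$) and (S$_\alpha$) are equivalent under (N) and (W$_\alpha$).
By \eqref{main}, \eqref{Wtail} and Lemma \ref{Lem_fin}, condition (R$_\alpha$) holds if and only if (T$_\alpha$) holds and $\omega_n=O(n^{-\alpha/2})$.
So we assume (T$_\alpha$), and prove that this bound on $\omega_n$ is equivalent to \eqref{gen}.
Note that now $\gamma_n=O(n^{-\alpha/2})$.

For $x\geq1$,
\[
 \EE(|Y|V;x<V\leq2x)\leq2x\big(\sqrt x\,\PP(V>x)+\EE(|Y|;|Y|>\sqrt x)\big)\leq Cx^{(1-\alpha)/2}.
\]
Summing over dyadic intervals, we obtain
\begin{equation}\label{kappa}
 \begin{aligned}
 &c_n=O(n^{-\alpha/2})&&\text{if }\alpha<1,\\
 &|\kappa(x)-\kappa(x')|\leq C(1+|\ln(x/x')|),\quad x,x'\geq1,&&\text{if }\alpha=1.
 \end{aligned}
\end{equation}
For $t\ne b$ write $r=r(t)$ and $\tau=(t-b)/\sigma$, and put
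\[
 \vartheta(t):=\frac r\nu+\iota\,\frac{r^2\kappa(r^{-2})}{\nu^3}.
\]
From \eqref{lambda2} and \eqref{kappa} we get $z=\bar y+\iota\bar y^2c_n+O((1+|y|^3)n^{-\alpha/2})$ for $|y|\leq h_n$.
If $\alpha=1$, replacing $\kappa(n)$ by $\kappa(r^{-2})$ in $c_n$ costs $O(\bar y^2(1+|\ln|\bar y||)/\sqrt n)$. Thus in both cases
\begin{equation}\label{ztheta}
 z=\sqrt n\,\vartheta(t)+O\big((1+|y|^3)n^{-\alpha/2}\big),\qquad0<|y|\leq h_n.
\end{equation}
Moreover, \eqref{gen} is equivalent to
\begin{equation}\label{gen2}
 \vartheta(t)=\tau+O(|\tau|^{1+\alpha})\qquad\text{as }t\to b.
\end{equation}
For $\alpha<1$ the two relations are the same.
For $\alpha=1$, by \eqref{kappa}, either of them forces $r=\nu\tau(1+O(|\tau\ln|\tau||))$,
and then $r^2\kappa(r^{-2})/\nu^2=\tau^2\kappa(\tau^{-2})+O(\tau^2)$.

Suppose that \eqref{gen2} holds.
Uniformly for $0<|y|\leq h_n$, both $z/y$ and $\sqrt n\tau/y$ tend to $1$.
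So \eqref{ztheta} and the mean value theorem give
\[
 |\Phi(z)-\Phi(\sqrt n\tau)|\leq C\phi(y/2)(1+|y|^3)n^{-\alpha/2}\leq Cn^{-\alpha/2}.
\]
For $|y|>h_n$, the numbers $z$ and $\sqrt n\tau$ have the same sign and modulus at least $h_n/2$.
Hence $\omega_n=O(n^{-\alpha/2})$.

Conversely, suppose that $\omega_n=O(n^{-\alpha/2})$.
For $t\ne b$ close to $b$, choose $n:=\lceil r^{-2}\rceil$.
Then $y$ and $z$ stay bounded as $t\to b$, so $z-\sqrt n\tau=O(n^{-\alpha/2})$.
By \eqref{ztheta}, $\vartheta(t)-\tau=O(|r|^{1+\alpha})$.
Since $\vartheta(t)\sim r/\nu$, this is \eqref{gen2}.

Step 2. Assume (R$_\alpha$) and (S$_\alpha$).
As $\PP(V>n)\leq\eps_n/n$, condition (W$_\alpha$) will follow from $\eps_n=O(n^{-\alpha/2})$.
Suppose instead that $n^{-\alpha/2}=o(\eps_n)$ along a subsequence, and work along it.
Then $\delta_n=o(\eps_n)$ and $\gamma_n\sim\eps_n$.
For every $L>0$,
\[
 \nu|c_n|\leq L/\sqrt n+\sqrt{\EE(Y^2;|Y|>L)\,\eps_n},
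\]
so $c_n^2=o(\eps_n)$.
Let $t_\pm:=b\pm\sigma/\sqrt n$.
By \eqref{gen}, the corresponding values of $\bar y$ are $x_\pm=\pm1-\iota c_n+o(\eps_n)$.
By \eqref{lambda2}, the remainder in \eqref{exp2} is $o(\eps_n)$ at these points.

For $x=x_\pm$, write $K_n(x)=n\EE(M_1)+n\EE(M_2)+n\EE(M_3)$, where
\begin{align*}
 M_1&:=\Phi(x+xw)-\Phi(x)-xw\phi(x),\\
 M_2&:=\Phi(x-\bar u)-\Phi(x)+\bar u\phi(x)+\tfrac12\bar u^2x\phi(x),\\
 M_3&:=\Phi(x+xw-\bar u)-\Phi(x+xw)-\Phi(x-\bar u)+\Phi(x).
\end{align*}
Strict concavity of $\Phi$ on $(0,\infty)$ and symmetry give $\pm n\EE(M_1)\leq-c\eps_n$ for $x=x_\pm$.
Taylor's formula and (T$_\alpha$) give $n\EE(M_2)=O(n^{-\alpha/2})$.
With $\bar w:=w\wedge1$, we have
\[
 M_3=x^2\phi(x)\bar uw\one_{\{w\leq1\}}+O(\bar u^2\bar w+|\bar u|\bar w^2).
\]
By the Cauchy--Schwarz inequality,
\begin{gather*}
 n\EE(\bar u^2\bar w)\leq C\big(n\EE(u^2;|u|>1)+\sqrt{\delta_n\eps_n}\big)=o(\eps_n),\\
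 n\EE(|\bar u|\bar w^2)\leq\sqrt{n\EE(\bar u^2\bar w)\,\eps_n}=o(\eps_n).
\end{gather*}
Hence $n\EE(M_3)=\phi(1)c_n+o(\eps_n)$.
Also $\Phi(x_\pm)=\Phi(\pm1)-\iota\phi(1)c_n+o(\eps_n)$.
When we subtract \eqref{exp2} at $t_-$ from \eqref{exp2} at $t_+$, the terms with $c_n$ cancel, and we obtain
\[
 -2\Delta_n\leq\PP(t_-<B_n\leq t_+)-(\Phi(1)-\Phi(-1))\leq-2c\eps_n+o(\eps_n).
\]
This contradicts $\Delta_n=o(\eps_n)$.
\proofend

\noindent{\bf Proof of Corollary \ref{Cor_rates}.}
Condition (W$_\alpha$) holds, so (R$_\alpha$) is equivalent to (S$_\alpha$).
Under (T$_\alpha$) we have $\EE(W^2)<\infty$, by assumption or by \eqref{dom}.
Then $\kappa$ is bounded, and the term with $\kappa$ in \eqref{gen} is absorbed by the remainder.
\proofend

\noindent{\bf Proof of Theorem \ref{Thm_example}.}
Step 1. We construct a heavy-tailed pair whose leading term vanishes.
Let $W_*$ and $Z$ be independent.
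Let $\PP(W_*>v)=v^{-1-\theta}$ for $v\geq1$, and let $Z$ have the density
\[
 \phi(v)\Big(1+\frac{v^2-1}{2+2\theta}\Big),\qquad v\in\RR.
\]
Put $Y_*:=Z\sqrt{W_*}$.
Then $\PP(|Y_*|>v)\asymp v^{-2-2\theta}$, $\EE(W_*)=(1+\theta)/\theta$ and $\EE(Y_*^2)=(2+\theta)/\theta$.

Fix $x\in\RR$, and let $g(v):=\Phi(x\sqrt{1+v})$. For a standard normal $N$ we have
\[
 \EE\big(\Phi(A-N\sqrt v)\big)=\Phi\Big(\frac A{\sqrt{1+v}}\Big),\qquad
 \EE\big((N^2-1)\Phi(A-N\sqrt v)\big)=\frac v{1+v}\Phi''\Big(\frac A{\sqrt{1+v}}\Big).
\]
Taking $A=x(1+v)$, we get
\[
 \EE\big(\Phi(x+xv-Z\sqrt v)\big)=g(v)-\frac{vg'(v)}{1+\theta}=-\frac{v^{2+\theta}}{1+\theta}\big(v^{-1-\theta}g(v)\big)'.
\]
The density of $W_*/n$ is $(1+\theta)n^{-1-\theta}v^{-2-\theta}$ for $v>1/n$.
Integrating against it gives the exact identity
\[
 \EE\big(\Phi(x+xW_*/n-Y_*/\sqrt n)\big)=g(1/n).
\]
For $s\in\RR$ and $v\geq0$ define
\[
 \Gamma(s,v):=\tfrac12\big(\Phi(x+xv-s)+\Phi(x+xv+s)\big)-\Phi(x)-x\phi(x)(v-s^2/2).
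\]
Since $\EE(W_*-Y_*^2/2)=1/2$ and $g'(0)=x\phi(x)/2$, we obtain, uniformly in $x$,
\begin{equation}\label{cancel}
 n\EE\big(\Gamma(Y_*/\sqrt n,W_*/n)\big)=n\big(g(1/n)-g(0)\big)-g'(0)=O(1/n).
\end{equation}

Step 2. We modify the pair so that the weight becomes a function of the observation.
Choose $e_j\in(0,1)$, $j\in\NN$, such that $1,e_1,e_2,\ldots$ are linearly independent over $\mathbb Q$. Put
\[
 W':=\lceil W_*\rceil,\qquad Y':=\operatorname{sgn}(Y_*)\big(\lfloor|Y_*|\rfloor+e_{W'}\big).
\]
Then $|W'-W_*|\leq1$ and $|Y'-Y_*|\leq1$.
The ratio $Y'/W'$ takes countably many values, and it determines $W'$.

For small $q>0$, let $(Y,W)$ equal $(Y',W')$ with probability $q$, and each of $(\pm y_0,w_0)$ with probability $(1-q)/2$, where
\[
 w_0:=\frac{1-q\EE(W')}{1-q},\qquad y_0:=\sqrt{\frac{1-q\EE(Y'^2)}{1-q}}.
\]
Since $\EE(W')>1$, the ratio $y_0^2/w_0^2$ is a non-constant rational function of $q$.
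So we can choose $q$ such that $\pm y_0/w_0$ are not values of $Y'/W'$.
Put $\xi_1:=Y/W$.
Then $W=p(\xi_1)$ for a Borel function $p>0$ which equals $1$ off a countable set, and $Y=p(\xi_1)\xi_1$.
The tails of $W$ and $Y$ are as claimed, and $\EE(W)=\EE(Y^2)=1$.
Since $(-Y,W)$ has the same law as $(Y,W)$, we have $K_n(x)=n\EE(\Gamma(Y/\sqrt n,W/n))$.

Step 3. With $\varrho:=\sqrt{s^2+v}$, Taylor's formula gives
\[
 |\partial_v\Gamma|\leq C(1+x^2)\varrho^2,\qquad|\partial_s\Gamma|\leq C(1+x^2)(\varrho\wedge\varrho^3)\leq C(1+x^2)\varrho^{2+\theta}.
\]
Moreover, $\EE((Y_*^2+W_*)^{1+\theta/2})<\infty$.
So, by the mean value theorem, replacing $(Y_*,W_*)$ by $(Y',W')$ changes the left side of \eqref{cancel} by $O((1+x^2)n^{-(1+\theta)/2})$.
As $\Gamma(0,0)=0$, the atoms $(\pm y_0,w_0)$ obey the same bound. Hence
\[
 K_n(x)=O\big((1+x^2)n^{-(1+\theta)/2}\big).
\]
Conditions (T$_{2\theta}$) and (W$_{2\theta}$) hold, with $2\theta<1$, and $\eps_n\geq n\PP(W>n)\geq cn^{-\theta}$.
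Thus $\gamma_n\asymp n^{-\theta}$ and $h_n\asymp n^{\theta/100}$.
By \eqref{lambda2} and \eqref{kappa}, applied with $2\theta$ in place of $\alpha$, we have $\lambda-\beta=O(h_n^2n^{-\theta})$ for $|y|\leq h_n$.
Here $\bar y=\sqrt n\,t$, so \eqref{exp2} gives
\[
 \PP(B_n\leq t)=\Phi(\sqrt n\,t)+O(n^{-3\theta/2}+n^{-1/2}),\qquad|y|\leq h_n.
\]
Monotonicity extends this to all $t$.
Since $3\theta\geq\alpha$, we conclude that $\Delta_n=O(n^{-\alpha/2})$.
Finally, (T$_\alpha$) fails because $2\theta<\alpha$, and (W$_\alpha$) fails by \eqref{Wtail}.
\proofend

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{Classical facts}\label{app}

For (a), see Feller \cite[Section XVII.5]{Fel} and Ibragimov and Linnik \cite[Section 2.6]{IL}.
For (b), see O'Brien \cite{OBr} and Bingham et al.\ \cite[Sections 8.8 and 8.15]{BGT}.
Parts (c) and (d) are the Kolmogorov--Rogozin inequality and Esseen's smoothing inequality, see Petrov \cite[Chapters III and V]{Pet}.

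\begin{Thm}\label{Thm_facts}
\begin{itemize}
\item[(a)] Let $S_n$ be the sum of $n$ independent copies of a non-degenerate random variable $Y$, and let $\ell(x)=\EE(Y^2\wedge x^2)$.
Constants $A_n>0$ with $S_n/A_n\distr\cN(0,1)$ exist if and only if $\EE(Y)=0$ and $\ell$ is slowly varying.
In this case $\EE(|Y|^q)<\infty$ for $0<q<2$, and the solution of $n\ell(a_n)=a_n^2$ is regularly varying with index $1/2$. Moreover,
\begin{gather*}
 x\EE(|Y|;|Y|>x)+x^{-1}\EE(|Y|^3;|Y|\leq x)=o(\ell(x))\qquad\text{as }x\to\infty,\\
 1-|\EE(\ee^{\ii sY})|^2\sim s^2\ell(1/|s|)\qquad\text{as }s\to0.
\end{gather*}
\item[(b)] Let $W_i>0$ be i.i.d.\ with partial sums $T_n$.
If $\max_{i\leq n}W_i/T_n\stoch0$, then $T_n/m_n\stoch1$ for some constants $m_n>0$.
\item[(c)] Let $\cQ(X;L):=\sup_x\PP(x\leq X\leq x+L)$. There is an absolute constant $C$ such that, for i.i.d.\ $X_1,\ldots,X_k$ and $L>0$,
\[
 \cQ(X_1+\cdots+X_k;L)\leq C\big(k(1-\cQ(X_1;L))\big)^{-1/2}.
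\]
\item[(d)] Let $F$ be a distribution function, and let $H$ be a differentiable function of bounded variation with $H(-\infty)=0$ and $H(\infty)=1$.
Let $\widehat F,\widehat H$ be their Fourier--Stieltjes transforms. Then, for $L>0$ and with an absolute constant $C$,
\[
 \sup|F-H|\leq C\int_{-L}^L|\widehat F(s)-\widehat H(s)|\,\frac{\dd s}{|s|}+\frac{C\sup|H'|}L.
\]
\end{itemize}
\end{Thm}

\end{document}
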